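# How Good is the Bayesian Bootstrap for Bandits in the Worst Case?

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric Thompson sampling (NPTS) explores by reweighting each arm's observations with Dirichlet weights. It is asymptotically optimal on every bounded bandit, but that guarantee does not control its worst case at a fixed horizon. We show that, with $K$ arms and $T$ rounds, its regret is $O(\sqrt{VT\log K}+K\log T)$, where $V$ is the sum of the arms' variances. The factor $\sqrt{\log K}$ cannot be removed for NPTS. We then show that drawing from the same posterior less often gives regret $O(\sqrt{VT}+K\log^{3/2}(e+T/K))$, with no knowledge of the variances or the horizon and no loss of asymptotic optimality. The leading term is minimax optimal for every profile of variances. Previous bounds for bounded bandits either ignore the variances or pay a logarithm in the leading term.

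## 1 Introduction

We study the stochastic bandit problem, in which an agent repeatedly chooses one of $K$ arms and observes a random loss. We assume no parametric model, so the agent must learn both how good each arm is and how noisy it is.

The literature asks three things of such an agent. It should attain the asymptotic lower bound of Burnetas and Katehakis (1996) on each instance. It should attain the minimax rate at each horizon (Audibert and Bubeck, 2009). Its regret should also shrink when the variances are small (Audibert et al., 2009). KL-UCB-switch (Garivier et al., 2022) is known to meet the first two demands. UCB-V (Audibert et al., 2009) and KL-MS (Qin et al., 2023) meet versions of the third, with a logarithm in the leading term. To our knowledge, no algorithm is known to meet all three.

A natural candidate is Thompson sampling with the Bayesian bootstrap (Rubin, 1981), whose spread follows that of the data. Riou and Honda (2020) introduced this algorithm, NPTS, and proved that it is asymptotically optimal. Later work extended and sharpened the instance-dependent analysis of Dirichlet sampling (Baudry et al., 2021, 2023; Belomestny et al., 2023). The worst-case analyses of Agrawal and Goyal (2017) and Jin et al. (2023) concern parametric posteriors.

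We determine the worst-case rate of NPTS, which misses the minimax rate by a factor $\sqrt{\log K}$. We then give a variant that meets all three demands. It follows Jin et al. (2023) in replacing most posterior draws by empirical means, and it allocates the remaining draws according to estimated variances.

The main difficulty is to bound how long the best arm can be neglected after unlucky observations. The Bayesian bootstrap has no inflated variance to give the analysis slack. Our main tool is a tail bound in which the posterior probability of optimism *multiplies* a deviation bound for the empirical mean. It requires only nonnegative losses with finite variance, so our analysis of NPTS also covers unbounded losses of unknown scale.

## 2 Problem formulation

Arm $i\in\{1,\dots,K\}$, with $K\ge2$, has an i.i.d.\ sequence of losses $L_{i,1},L_{i,2},\dots\ge0$ with mean $\ell_i$ and variance $\sigma_i^2<\infty$. These sequences are independent, and together we call them the *table*. A reward $r\in[0,1]$ corresponds to the loss $1-r$.

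In round $t$ the agent pulls an arm $A_t$ and sees its next loss. For the analysis we label the arms so that $\ell_1=\min_i\ell_i$, and we write
$$\Delta_i=\ell_i-\ell_1,\qquad V=\sum_i\sigma_i^2,\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\Delta_{A_t}.$$
Let $N_i$ be the number of pulls of arm $i$ in $T$ rounds. Throughout, $C$ is a universal constant that may change from line to line.

### 2.1 Comparing regret guarantees

We call an algorithm *asymptotically optimal* if, for every suboptimal arm,
$$\limsup_{T\to\infty}\frac{\mathbb EN_i}{\log T}\le\frac1{\mathcal K_i},\qquad \mathcal K_i=\sup_{0\le\lambda<1/\ell_1}\mathbb E\log\big(1+\lambda(L_{i,1}-\ell_1)\big),\tag{1}$$
where $1/0=\infty$. For losses in $[0,1]$, this matches the lower bound of Burnetas and Katehakis (1996), in the dual form of Honda and Takemura (2010).

Property (1) says nothing about a fixed horizon. There the following limits apply. Appendix C proves them by standard changes of measure.

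**Proposition 1 (Limits for any algorithm).** *Let $T\ge K$ and let losses lie in $[0,1]$.*

*(a) For any $s_1,\dots,s_K\in[0,\frac12]$, every algorithm has regret at least $\frac1{80}\sqrt{T\sum_is_i^2}$ on some instance with $\sigma_i\le s_i$ for all $i$.*

*(b) An algorithm with regret at most $B\sqrt{KT}$ on every instance has regret at least $\frac{K-1}2\log_4\frac{\sqrt{T/K}}{24B}$ on some instance with $V=0$.*

The best guarantee we can hope for is therefore of order $\sqrt{VT}+K\log(T/K)$.

## 3 The Bayesian bootstrap as calibrated optimism

All of our upper bounds concern one procedure.

> **Algorithm 1: Bayesian bootstrap sampling**
>
> **Input:** a rule that chooses probabilities $w_i(t)\in(0,1]$ from past observations.
>
> In each round $t$:
> 1. Independently for each arm $i$, pulled $n$ times so far, form an index $\theta_i(t)$.
>    - If $n=0$, set $\theta_i(t)=0$.
>    - Otherwise, with probability $w_i(t)$, draw fresh i.i.d.\ $\xi_0,\dots,\xi_n\sim\mathrm{Exp}(1)$ and set $\theta_i(t)=\sum_{j=1}^n\xi_jL_{i,j}\big/\sum_{j=0}^n\xi_j$.
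>    - With the remaining probability, set $\theta_i(t)$ to the empirical mean.
> 2. Pull an arm with the smallest index.

The weight $\xi_0$ belongs to a single pseudo-observation with loss zero. The choice $w_i\equiv1$ is NPTS.

### 3.1 A decomposition of the regret

A poor arm is pulled either because its own index is too low or because every index is too high. We count these two kinds of round by
$$O_i(y)=\#\{t\le T:A_t=i,\ \theta_i(t)\le y\},\qquad U(\delta)=\#\{t\le T:\min_i\theta_i(t)>\ell_1+\delta\}.$$
Fix $\varepsilon>0$, and let $\mathcal D$ consist of those numbers $2^k\varepsilon$, $k\ge0$, that are at most $\max_i\Delta_i/2$. Then
$$\mathrm{Regret}(T)\le2\varepsilon T+\sum_{i:\Delta_i>2\varepsilon}\Delta_i\,\mathbb EO_i(\ell_i-\Delta_i/2)+4\sum_{\delta\in\mathcal D}\delta\,\mathbb EU(\delta).\tag{2}$$
Indeed, a round not covered by the first two terms has $\Delta_{A_t}>2\varepsilon$ and $\min_i\theta_i(t)>\ell_1+\Delta_{A_t}/2$. It is counted in $U(\delta)$ for the $\delta\in\mathcal D$ with $\delta\le\Delta_{A_t}/2<2\delta$.

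We state our bounds using
$$\psi(a,b)=a\log(e+b/a),\qquad\psi(0,b)=0.$$
This function is nondecreasing in both arguments, concave and positively homogeneous. Hence it is subadditive in $a$ for fixed $b$, and $\sum_i\psi(a_i,b_i)\le\psi(\sum_ia_i,\sum_ib_i)$. For $x\ge1$, the inequality $\log(e+x^2z)\le2\log x+\log(e+z)$ gives
$$x\varepsilon\,\psi\Big(\frac a{(x\varepsilon)^2},b\Big)\le\frac{1+2\log x}x\;\varepsilon\,\psi\Big(\frac a{\varepsilon^2},b\Big).\tag{3}$$
The factor $(1+2\log x)/x$ is at most $2$ and is summable along $x=2^k$.

### 3.2 The probability of optimism

Fix one arm, drop its subscript, and fix a level $y>0$. Let $\bar L_n$ be the mean of its first $n$ losses. The probability that a posterior draw is at most $y$ equals
$$p_n=\mathbb P\Big(\sum_{j=1}^n\xi_j(L_j-y)\le y\xi_0\ \Big|\ L_1,\dots,L_n\Big).$$
We compare it with
$$I_n=\sup_{0\le\lambda<1/y}\ \sum_{j=1}^n\log\big(1+\lambda(L_j-y)\big).$$
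By Jensen's inequality, $I_n=0$ whenever $\bar L_n\le y$.

**Lemma 1 (Dirichlet tails).** *For every sample, $\frac14e^{-2I_n}\le p_n\le e^{-I_n}$.*

The upper bound is a familiar Chernoff estimate (Gaffke, 2005; Riou and Honda, 2020). The lower bound is an instance of the comparison between tails and Cramér transforms of log-concave laws (Brazitikos and Chasapis, 2024).

*Proof.* Condition on the sample and put $S=\sum_{j=1}^n\xi_j(L_j-y)$. For $0\le\lambda<1/y$,
$$p_n=\mathbb E\min(1,e^{-S/y})\le\mathbb Ee^{-\lambda S}=\prod_j\big(1+\lambda(L_j-y)\big)^{-1}.$$

For the lower bound we may assume $p_n<1$. The variable $S'=S-y\xi_0$ has a log-concave density, so its distribution function $F$ is log-concave. Also $F>0$ everywhere and $F(0)=p_n$. Hence $F(s)\le\min(1,p_ne^{2\lambda s})$ for some $\lambda>0$ and all $s$. It follows that
$$\mathbb Ee^{-\lambda S'}=\int_{\mathbb R}\lambda e^{-\lambda s}F(s)\,ds\le2\sqrt{p_n}.$$
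Finiteness forces $\lambda<1/y$. The left side is then at least $\mathbb Ee^{-\lambda S}\ge e^{-I_n}$. ∎

We use one recent result without proof. It settled a conjecture of Gaffke (2005).

**Lemma 2 (Calibration; Vlassis and Thomas, 2026).** *If $L_1,\dots,L_n$ are independent and nonnegative with means at most $y$, then $\mathbb P(p_n\le u)\le u$ for all $u\in[0,1]$.*

## 4 A shortcoming of drawing from every arm

NPTS gives each of its $K$ arms a chance to look good in every round. The best arm must therefore beat the most extreme of $K-1$ draws. Agrawal and Goyal (2017) showed that this costs a factor $\sqrt{\log K}$ with Gaussian posteriors. The Bayesian bootstrap pays the same price.

**Theorem 1 (NPTS is not minimax optimal).** *For all sufficiently large $K$ and $T=K^2$, there is an instance with losses in $[0,1]$ on which NPTS has regret at least $\frac1{30}\sqrt{KT\log K}$.*

The proof is in Appendix C. The remedy is to lower $w_i$, but doing so slows the recovery of a best arm that has been unlucky. Such an arm waits about $1/(w_1p_n)$ rounds for an optimistic draw. Lemma 2 alone does not control the total wait: it permits $\mathbb E[1/p_n]=\infty$, it does not improve with $n$, and it does not involve the variance. The next section addresses all three points.

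## 5 Better regret by sampling less

### 5.1 From $\log T$ to $\log K$ to a constant

**Theorem 2 (Fixed sampling probability).** *Let the losses be nonnegative with finite variance, and let $w_i(t)\equiv w\in(0,1]$. For every $T$,*
$$\mathrm{Regret}(T)\le C\sqrt{T\Big(V\log(e+wK)+\frac{\sigma_1^2}w\Big)}+C\log(e+wT)\sum_i\ell_i.$$

For NPTS the leading term is $\sqrt{VT\log K}$. On $[0,1]$, together with the trivial bound $T$, this gives $O(\sqrt{KT\log K})$, which matches Theorem 1. For $w=1/K$ the leading term is at most $C\max_i\sigma_i\sqrt{KT}$, which is optimal by Proposition 1.

We bound the two sums in (2) in turn. Write $W_i=\mathbb E\sum_{t\le T}w_i(t)$.

**Lemma 3 (Pulls with a low index).** *Let $y,s,\gamma>0$ and $0<\lambda<1/y$ satisfy $\mathbb E(1+\lambda(L_{i,1}-y))^{-s}\le e^{-\gamma}$. For every $u\in(0,1]$,*
$$\mathbb EO_i(y)\le1+\frac{1+s\log(1/u)}\gamma+uW_i.\tag{4}$$
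*In particular, for $0<d<\ell_i$,*
$$\mathbb EO_i(\ell_i-d)\le4\,\psi\big(8\sigma_i^2/d^2+8\ell_i/d,\ W_i\big).\tag{5}$$

*Proof.* Let $Z_n=\prod_{j\le n}(1+\lambda(L_{i,j}-y))^{-1}$, with $Z_0=1$. The process $e^{\gamma n}Z_n^s$ is a nonnegative supermartingale. By Ville's inequality, its supremum $\Xi\ge1$ satisfies $\mathbb E\log\Xi\le1$.

If $Z_n\ge u$, then $n\le(\log\Xi+s\log(1/u))/\gamma$. Each value of $n$ accounts for at most one pull, which gives the first two terms of (4). If $Z_n<u$, then $I_n>0$, so $\bar L_n>y$. Lemma 1 also gives $p_n<u$. In such a round the conditional probability of $\theta_i(t)\le y$ is at most $uw_i(t)$. This proves (4).

For (5), take $y=\ell_i-d$, $s=1$ and $\lambda=d/(4\sigma_i^2+4d\ell_i)\le1/(2y)$. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-\frac12$,
$$\mathbb E\big(1+\lambda(L_{i,1}-y)\big)^{-1}\le1-\lambda d+2\lambda^2(\sigma_i^2+d^2)\le1-\lambda d/2.$$
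We may therefore take $1/\gamma=8\sigma_i^2/d^2+8\ell_i/d\ge1$. Apply (4) with $u=\min\{1,1/(\gamma W_i)\}$. ∎

Take $d=\Delta_i/2$ in (5). The properties of $\psi$, inequality (3) and $\Delta_i\le\ell_i$ give
$$\sum_{i:\Delta_i>2\varepsilon}\Delta_i\,\mathbb EO_i(\ell_i-\Delta_i/2)\le C\varepsilon\,\psi\Big(\frac V{\varepsilon^2},\sum_iW_i\Big)+C\sum_i\ell_i\log(e+W_i).\tag{6}$$

We turn to $U(\delta)$. In the next three lemmas, $p_n$, $I_n$ and $\bar L_n$ refer to arm 1 at the level $y=\ell_1+\delta$, and
$$\kappa=\sigma_1^2/\delta^2,\qquad G_n=\mathbf 1\{\bar L_n>y\}/p_n.$$
The following lemma is the heart of the analysis.

**Lemma 4 (Calibration with a margin).** *There is a nonincreasing sequence $\rho_n\in[0,1]$ with $\sum_{n\ge1}\rho_n\le27\kappa$ such that*
$$\mathbb P(\bar L_n>y,\ p_n\le u)\le u\,\rho_n\qquad\text{for all }n\ge1,\ u\in[0,1].$$
*Moreover, $\sum_{n\ge1}\mathbb E(1-p_n)\le27(2\kappa+1)$.*

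The two events in this lemma are strongly dependent, yet their bounds multiply. Hölder's inequality would lose a power of $u$, and with it a power of $T$ in the waiting time. We instead apply Lemma 2 under tilted laws whose means are still at most $y$. The proof is in Appendix A. In Appendix B we combine it with a maximal inequality to obtain the next result.

**Lemma 5 (Total waiting time).** *For all $M>0$ and integers $m\ge1$,*
$$\mathbb E\min\Big(M,\sum_{n\ge1}G_n\Big)\le C\psi(\kappa,M),\tag{7}$$
$$\mathbb E\min\Big(M,\sum_{n\le m}G_n\Big)\le C\min(\kappa,m)\log(e+M).\tag{8}$$
*For a fixed arm and fixed $\delta$, the left side of (7) is $o(\log M)$ as $M\to\infty$.*

We pass from waiting times to $U(\delta)$ by the odds argument of Agrawal and Goyal (2017), applied conditionally on the table.

**Lemma 6 (Rounds with no low index).** *Suppose that $w_1(t)\ge\omega_n$ whenever arm 1 has $n\ge1$ observations, where each $\omega_n>0$ is a function of the table. Then*
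$$\mathbb EU(\delta)\le\mathbb E\min\Big(T,\sum_{n\ge1}G_n/\omega_n\Big)+C(\kappa+1).$$

*Proof.* Condition on the table and on the rounds before $t$. The indices are then independent. Let $q$ be the probability that $\theta_1(t)\le y$, and let $r$ be the probability that all other indices exceed $y$. Round $t$ is counted in $U(\delta)$ with probability $(1-q)r$, while arm 1 is pulled with probability at least $qr$.

Suppose arm 1 has $n$ observations. If $n=0$, then $q=1$. If $\bar L_n>y$, then $q\ge\omega_np_n$. If $\bar L_n\le y$, then $q\ge p_n\ge\frac14$ by Lemma 1. Thus for $n\ge1$,
$$\frac{1-q}q\le H_n:=\frac{G_n}{\omega_n}+4(1-p_n).$$
Arm 1 is pulled at most once for each value of $n$. Hence $\mathbb E[U(\delta)\mid\text{table}]\le\min(T,\sum_nH_n)$. The last claim of Lemma 4 finishes the proof. ∎

We now complete the proof of Theorem 2. Lemma 6 and (7) give $\mathbb EU(\delta)\le C\psi(\kappa/w,T)+C$. Sum over $\mathcal D$ using (3) and $\sum_{\delta\in\mathcal D}\delta\le\max_i\ell_i$. With (2) and (6), this yields
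$$\mathrm{Regret}(T)\le C\varepsilon\Big[T+\psi\Big(\frac V{\varepsilon^2},wKT\Big)+\psi\Big(\frac{\sigma_1^2}{w\varepsilon^2},T\Big)\Big]+C\log(e+wT)\sum_i\ell_i.$$
If $V=0$, let $\varepsilon\downarrow0$. Otherwise put $g=\log(e+wK)$ and $\varepsilon^2=(Vg+\sigma_1^2/w)/T$. The two $\psi$ terms are at most $\psi(T/g,wKT)\le2T$ and $\psi(T,T)\le2T$. ∎

On $[0,1]$ we also have $\sigma_i^2\le\ell_1(1-\ell_1)+\Delta_i$. If we substitute this in (5) and (7), the same proof with $w=1/K$ gives regret
$$O\big(\sqrt{\ell_1(1-\ell_1)KT}+K\log(e+T/K)\big).$$
This removes the factor $\sqrt{\log K}$ from the bound of Qin et al. (2023).

| Algorithm | Order of regret | Satisfies (1) on $[0,1]$ |
|---|---|---|
| UCB-V | $\sqrt{VT\log T}+K\log T$ | no |
| KL-UCB-switch | $\sqrt{KT}$ | yes |
| KL-MS | $\sqrt{\ell_1(1-\ell_1)KT\log K}+K\log T$ | for Bernoulli arms |
| NPTS, Theorem 2 | $\sqrt{VT\log K}+K\log T$ | yes |
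| $w=1/K$, Theorem 2 | $\sqrt{(V+K\sigma_1^2)T}+K\log(e+T/K)$ | yes |
| Theorem 3 | $\sqrt{VT}+K\log^{3/2}(e+T/K)$ | yes |

*Table 1: Guarantees for losses in $[0,1]$ and $T\ge K$.*

### 5.2 From $K\sigma_1^2$ to $V$

Uniform sampling probabilities are wasteful when the best arm is much noisier than the rest. The leading term of (6) depends only on the *total* number of draws, so we are free to direct them towards noisy arms.

For an arm with $n$ observations, let $m=\lfloor n/4\rfloor$ and
$$v_{i,n}=\min\Big\{\frac1m\sum_{j\le m}\frac{(L_{i,4j-3}-L_{i,4j-2})^2}2,\ \ \frac1m\sum_{j\le m}\frac{(L_{i,4j-1}-L_{i,4j})^2}2\Big\},$$
with $v_{i,n}=0$ if $m=0$. Writing $v_i$ for the current estimate and reading $0/0$ as $0$, set
$$w_i(t)=\max\Big\{\frac1K,\ \frac{v_i}{\sum_jv_j}\Big\}.\tag{9}$$

**Theorem 3 (Variance-weighted sampling).** *For losses in $[0,1]$, Algorithm 1 with rule (9) satisfies, for every $T$,*
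$$\mathrm{Regret}(T)\le C\sqrt{VT}+CK\log^{3/2}(e+T/K).$$
*In particular, its regret is $O(\sqrt{KT})$.*

*Proof.* Put $h=\log(e+T/K)$. Since $\sum_iw_i(t)\le2$, the right side of (6) is at most $C\varepsilon\psi(V/\varepsilon^2,T)+CKh$. It remains to bound $U(\delta)$. If $\sigma_1=0$, then every $G_n$ vanishes and $\mathbb EU(\delta)\le C$. Assume $\sigma_1>0$.

*The other estimates are not too large.* Each of the two averages in $v_{i,n}$ is a nonnegative reverse martingale in $m$ with mean $\sigma_i^2$. The two sequences are independent. Doob's inequality gives
$$\mathbb P\big(\sup_nv_{i,n}>x\big)\le\min(1,\sigma_i^4/x^2),$$
so $\mathbb E\sup_nv_{i,n}\le2\sigma_i^2$. Let $V^*=\sum_{i\ne1}\sup_nv_{i,n}$. It is independent of the losses of arm 1, and $\mathbb E(\sigma_1^2+2V^*)\le4V$.

*The estimate for arm 1 is not too small.* The summands $X_j$ of either average lie in $[0,\frac12]$, so $e^{-X_j}\le1-\frac34X_j$. Thus $\exp\sum_{j\le m}(\frac34\sigma_1^2-X_j)$ is a supermartingale. Let $m_0=\lceil4h/\sigma_1^2\rceil$. By Ville's inequality, outside an event of probability at most $2e^{-h}\le2K/T$, we have $v_{1,n}\ge\sigma_1^2/2$ for all $n\ge4m_0$.

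*Combining the bounds.* Let $\omega^*=\sigma_1^2/(\sigma_1^2+2V^*)$. Lemma 6 applies with $\omega_n=\omega^*$ when $v_{1,n}\ge\sigma_1^2/2$, and $\omega_n=1/K$ otherwise. It gives
$$\mathbb EU(\delta)\le2K+K\,\mathbb E\min\Big(\frac TK,\sum_{n\le4m_0}G_n\Big)+\mathbb E\min\Big(T,\sum_n\frac{G_n}{\omega^*}\Big)+C(\kappa+1).$$
Apply (8) to the first expectation. For the second, apply (7) conditionally on $V^*$ and then use the concavity of $\psi$. We obtain
$$\mathbb EU(\delta)\le CK+CKh\min(\sigma_1^2/\delta^2,\ m_0)+C\psi(V/\delta^2,T).$$
Now $\sum_{\delta\in\mathcal D}\delta\le1$. Splitting at $\delta=\sigma_1/\sqrt{m_0}$ gives two geometric series, so
$$\sum_{\delta\in\mathcal D}\delta\min(\sigma_1^2/\delta^2,m_0)\le4\sigma_1\sqrt{m_0}\le C\sqrt h.$$
By (2) and (3),
$$\mathrm{Regret}(T)\le C\varepsilon\big[T+\psi(V/\varepsilon^2,T)\big]+CKh^{3/2}.$$
Take $\varepsilon=\sqrt{V/T}$, or let $\varepsilon\downarrow0$ if $V=0$. The last claim follows from $V\le K/4$, since $h^{3/2}\le C\sqrt{T/K}$ for $T\ge K$ and the regret is always at most $T$. ∎

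### 5.3 Keeping the asymptotic constant

None of these improvements changes the leading constant on a fixed instance.

**Theorem 4 (Asymptotic optimality).** *Let the losses be nonnegative with finite variance. If all $w_i(t)$ are bounded below by a constant $w>0$, then Algorithm 1 satisfies (1).*

Riou and Honda (2020) proved the case of bounded losses with $w=1$.

*Proof.* Fix a suboptimal arm $i$ and $0<\lambda<1/\ell_1$ with $\mathbb E\log(1+\lambda(L_{i,1}-\ell_1))>0$. Such a $\lambda$ exists because the derivative at zero is $\Delta_i>0$. Choose $y>\ell_1$ close enough to $\ell_1$ that $\lambda<1/y$ and $X=\log(1+\lambda(L_{i,1}-y))$ has positive mean.

We have $N_i\le O_i(y)+U(y-\ell_1)$. By Lemmas 5 and 6, the second term has expectation $o(\log T)$.

The variable $X$ is integrable and bounded below. Hence $\gamma_s=-\log\mathbb Ee^{-sX}$ satisfies $\gamma_s/s\to\mathbb EX$ as $s\downarrow0$. For small $s$, inequality (4) with $u=1/T$ gives $\limsup_T\mathbb EN_i/\log T\le s/\gamma_s$. Let $s\downarrow0$, then let $y\downarrow\ell_1$, and finally optimize over $\lambda$. ∎

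## 6 Conclusion

With one optimistic pseudo-observation, the Bayesian bootstrap adapts to the variance of every arm. Drawing from every arm in every round costs a factor $\sqrt{\log K}$ in the worst case. Making at most two draws per round on average removes that factor. The resulting algorithm is asymptotically optimal, minimax optimal, and has the optimal leading term for every variance profile.

Two gaps remain. The lower-order term in Theorem 3 exceeds that of Proposition 1 by a factor $\sqrt{\log(e+T/K)}$, although the rule $w=1/K$ has no such loss. Theorem 3 also needs bounded losses, whereas Theorems 2 and 4 do not. We have not tried to optimize the universal constants.

# Appendices

## A Proof of Lemma 4

Let $P$ be the law of a loss $L$ of arm 1. Put $Y=L-\ell_1$ and $\sigma=\sigma_1$. If $\sigma=0$, then $\bar L_n<y$ and $p_n=1$, so we may take $\rho_n=0$. Assume $\sigma>0$.

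We use the following consequence of Lemma 2. Suppose that a law $Q$ has density $f$ with respect to $P$ and has mean at most $y$. If $\prod_{j\le n}f(L_j)\ge1/c$ on an event $A$, then
$$P^n(A,\ p_n\le u)\le c\,Q^n(p_n\le u)\le cu.\tag{10}$$

As in the inequality of Fuk and Nagaev (1971), we separate deviations that include a large observation from those that do not. Put $b=n\delta/2$. The event $\{\bar L_n>y\}$ is contained in $A_1\cup A_2$, where
$$A_1=\Big\{\max_{j\le n}Y_j>b\Big\},\qquad A_2=\Big\{\max_{j\le n}Y_j\le b,\ \sum_{j\le n}Y_j>n\delta\Big\}.$$

**A large observation.** Let $r=P(Y>b)$ and $a_n=\mathbb E[Y\mathbf 1\{Y>b\}]\ge br$. If $r=0$, then $A_1$ is null. Otherwise let
$$\pi=\frac{\delta r}{4a_n}\le\frac1{2n},\qquad f=1-\pi+\frac\pi r\mathbf 1\{Y>b\}.$$
Under this density, $Y$ has mean $\pi a_n/r=\delta/4$. On $A_1$,
$$\prod_jf(L_j)\ge\frac\pi r(1-\pi)^{n-1}\ge\frac\delta{8a_n}.$$
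So (10) holds for $A_1$ with $c=8a_n/\delta$.

**No large observation.** If $P(\delta<Y\le b)=0$, then $A_2$ is null. Otherwise consider
$$\varphi(\eta)=\mathbb E\big[e^{\eta(Y-\delta)}\mathbf 1\{Y\le b\}\big].$$
This function is smooth and convex, has $\varphi'(0)<0$, and tends to infinity as $\eta\to\infty$. It therefore has a minimizer $\eta^*>0$. Under the density
$$f=e^{\eta^*(Y-\delta)}\mathbf 1\{Y\le b\}/\varphi(\eta^*),$$
the mean of $Y$ is exactly $\delta$. On $A_2$ we have $\prod_jf(L_j)\ge\varphi(\eta^*)^{-n}$. So (10) holds for $A_2$ with $c=\varphi(\eta^*)^n$.

To bound this constant, recall that for $x\le b$ and $\eta>0$,
$$e^{\eta x}\le1+\eta x+x^2(e^{\eta b}-1)/b^2.$$
Choose $\eta$ with $e^{\eta b}=1+b\delta/\sigma^2$. Since $\mathbb E[Y\mathbf 1\{Y\le b\}]\le0$, we get $\varphi(\eta)\le e^{-\eta\delta}(1+\delta/b)$. Hence
$$\varphi(\eta^*)^n\le\varphi(\eta)^n\le\Big(\frac e{1+b\delta/\sigma^2}\Big)^{n\delta/b}\le\Big(\frac{2e\kappa}n\Big)^2.$$

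**Summation.** Lemma 2 also applies to $P$ itself. We may therefore take
$$\rho_n=\min\Big\{1,\ \Big(\frac{2e\kappa}n\Big)^2+\frac{8a_n}\delta\Big\},$$
which is nonincreasing. For $z>0$,
$$\sum_{n\ge1}\min(1,z^2/n^2)\le\int_0^\infty\min(1,z^2/x^2)\,dx=2z.$$
Also $\sum_na_n\le2\sigma^2/\delta$, because a positive $Y$ exceeds $n\delta/2$ for at most $2Y/\delta$ values of $n$. Thus $\sum_n\rho_n\le(4e+16)\kappa\le27\kappa$.

**The last claim.** The same split applies to any centered i.i.d.\ real variables $Y_j$ with finite variance. A union bound gives $\mathbb P(A_1)\le nr\le2a_n/\delta$, and Markov's inequality gives $\mathbb P(A_2)\le\varphi(\eta)^n$. Hence
$$\sum_{n\ge1}\mathbb P\Big(\sum_{j\le n}Y_j>n\delta\Big)\le27\,\mathrm{Var}(Y_1)/\delta^2.$$
Apply this to $Y_j=\xi_j(L_j-y)+\delta$, which is centered with variance $2\sigma^2+\delta^2$. Since $\mathbb E(1-p_n)\le\mathbb P(\sum_{j\le n}\xi_j(L_j-y)>0)$, the claim follows. ∎

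## B Proof of Lemma 5

Assume $\kappa>0$, since otherwise every $G_n$ vanishes. We work on blocks $N\le n<2N$, where $N$ is a power of two. On each block we truncate at a level that depends on $M/N$, in the spirit of Audibert and Bubeck (2009).

**A fixed sample size.** Lemma 4 gives $\mathbb P(G_n\ge x)\le\rho_n\min(1,1/x)$ for $x>0$. Hence for $B\ge1$,
$$\mathbb E\min(G_n,B)\le\rho_n(1+\log B).\tag{11}$$
If $I_N\ge z>0$, then $\bar L_N>y$ and, by Lemma 1, $p_N\le e^{-z}$. So $\mathbb P(I_N\ge z)\le\rho_Ne^{-z}$, and integration gives
$$\mathbb E\big[e^{I_N/2}-1\big]\le\rho_N.\tag{12}$$

**A whole block.** We use the fact that convex functionals of the empirical distribution form reverse submartingales (see Manole and Ramdas, 2023). Here $I_n/n$ is a supremum of empirical averages. Therefore $I_{n+1}/(n+1)$ is at most the mean of the $n+1$ values of $I_n/n$ obtained by deleting one observation. By Jensen's inequality,
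$$R_n=\exp\Big(\frac{NI_n}{2n}\Big)-1,\qquad n\ge N,$$
is a nonnegative reverse submartingale for the exchangeable filtration. Doob's inequality and (12) give
$$\mathbb P\Big(\sup_{n\ge N}R_n>M/N\Big)\le N\rho_N/M.$$

Outside this event, every $n$ in the block has $I_n\le4\log(1+M/N)$. Lemma 1 then gives $G_n\le4(1+M/N)^8$. Using (11) and the monotonicity of $\rho_n$,
$$\begin{aligned}J_N(M):=\mathbb E\min\Big(M,\sum_{N\le n<2N}G_n\Big)&\le N\rho_N+N\rho_N\big(1+\log4+8\log(1+M/N)\big)\\&\le CN\rho_N\log(e+M/N).\end{aligned}\tag{13}$$

**Summing the blocks.** The map $x\mapsto\min(M,x)$ is subadditive on $[0,\infty)$, and $\rho_n\log(e+M/n)$ is nonincreasing in $n$. For $m\le\infty$, summing (13) over powers of two $N\le m$ gives
$$\mathbb E\min\Big(M,\sum_{n\le m}G_n\Big)\le C\sum_{n\le m}\rho_n\log(e+M/n).$$
Inequality (8) follows because $\sum_{n\le m}\rho_n\le\min(27\kappa,m)$. For (7), use
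$$\log(e+M/n)\le\log(e+M/\kappa)+\max\{0,\log(\kappa/n)\},$$
together with $\rho_n\le1$ and $\sum_{1\le n\le\kappa}\log(\kappa/n)\le\kappa$.

**The limit $M\to\infty$.** A draw is at most $y$ whenever $\xi_0\ge1$ and $\xi_jL_j\le y/n$ for every $j$. Since $1-e^{-x}\ge x/(1+x)$,
$$1/p_n\le e\prod_{j\le n}(1+nL_j/y).$$
Thus $\mathbb EG_n<\infty$, and $J_N(M)/\log M\to0$ for each fixed $N$. For $M\ge e$, (13) bounds these ratios by $CN\rho_N$, which is summable over powers of two. Dominated convergence completes the proof. ∎

## C Lower bounds

### C.1 Proof of Proposition 1

We use the Bretagnolle–Huber inequality with the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). If two instances differ only in arm $i$, where their laws are $\nu_i$ and $\nu_i'$, then every event $A$ of the interaction satisfies
$$\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12\exp\big(-\mathbb EN_i\cdot\mathrm{KL}(\nu_i,\nu_i')\big).\tag{14}$$

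**(a)** Let $S=\sum_is_i^2$, which we may assume positive, and let $\Delta=\sqrt{S/(32T)}$. Relabel the arms so that $s_1$ is smallest. Give arm 1 the constant loss $\frac12-\Delta$. Give each other arm the losses $\frac12\pm s_i$ with equal probability.

The arms $i\ne1$ with $s_i^2\ge S/(4K)$ contribute at least $S/4$ to $S$. One of them therefore has $\mathbb EN_i\le4Ts_i^2/S$. Form a second instance in which this arm takes its lower value with probability $\frac12+\Delta/s_i$. Its mean becomes $\frac12-2\Delta$, and its variance remains at most $s_i^2$.

Since $4\Delta^2/s_i^2\le K/(2T)\le\frac12$,
$$\mathrm{KL}(\nu_i,\nu_i')=-\tfrac12\log(1-4\Delta^2/s_i^2)\le4\Delta^2/s_i^2.$$
Hence $\mathbb EN_i\cdot\mathrm{KL}(\nu_i,\nu_i')\le\frac12$. Apply (14) to $A=\{N_1\le T/2\}$. The two regrets sum to at least $\Delta Te^{-1/2}/4$, so one of them is at least $\sqrt{ST}/80$.

**(b)** Give arm 1 the constant loss $\frac12$ and all other arms the constant loss $1$. For $i\ne1$, form a second instance in which arm $i$ is Bernoulli with mean $\frac14$. Then $\mathrm{KL}(\nu_i,\nu_i')=\log4$.

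For $A=\{N_i>T/2\}$, the regret assumption gives $\mathbb P(A)\le4B\sqrt{K/T}$ and $\mathbb P'(A^c)\le8B\sqrt{K/T}$. By (14), $\mathbb EN_i\ge\log_4\big(\sqrt{T/K}/(24B)\big)$. Sum over the $K-1$ arms, each of which has gap $\frac12$. ∎

### C.2 Proof of Theorem 1

Let $\Delta=\sqrt{\log K/(768K)}$ and $y=\frac12-2\Delta\ge\frac14$. Give arm 1 the constant loss $\frac12-\Delta$, and let all other arms be Bernoulli with mean $\frac12$.

For binary data with $\bar L_n>y$, the quantity $I_n/n$ is the Bernoulli relative entropy between $\bar L_n$ and $y$. Bounding it by the $\chi^2$ divergence gives, for every binary sample,
$$I_n\le\frac{n(\bar L_n-y)^2}{y(1-y)}\le12n(\bar L_n-\tfrac12)^2+48n\Delta^2.$$

Call an arm $i\ne1$ *typical* if $n(\bar L_n-\frac12)^2\le(\log K)/96$ for all $n\le2K$. Hoeffding's maximal inequality, applied on dyadic blocks, shows that an arm is atypical with probability at most $2(1+\log_2(2K))K^{-1/96}=o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $K/8$ arms are atypical. Condition on such a table.

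A typical arm with at most $2K$ observations has $I_n\le\frac14\log K$. By Lemma 1, its index is at most $y$ with probability at least $1/(4\sqrt K)$. Since $T=K^2$, at most $K/2$ arms ever have more than $2K$ observations. So for $K\ge8$, in every round at least $K/4$ arms independently have this chance. The probability that all indices exceed $y$ is then at most $e^{-\sqrt K/16}$. The expected number of pulls of arm 1 with an index above $y$ is therefore $o(T)$.

By (5) with $d=\Delta$, the expected number of its remaining pulls is $O(\Delta^{-1}\log T)=o(T)$. Hence
$$\mathrm{Regret}(T)=(1-o(1))\Delta T=(1-o(1))\sqrt{KT\log K/768},$$
which exceeds $\frac1{30}\sqrt{KT\log K}$ for large $K$. ∎
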